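\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bpi}{\bar\pi}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wn}[1]{[\![#1]\!]}

\title{Symmetric Minibatch Splitting Langevin Dynamics Is Second Order\\
without Convexity or Continuous Gradients}
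\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paulin, Whalley, Chada and Leimkuhler proved that their minibatch sampler SMS-UBU has Wasserstein-2 bias $\cO(h^2)$ in the stepsize $h$, provided that the potential is strongly convex, its Hessian is Lipschitz and the friction is large. We remove all three conditions. With $N_m$ minibatches the bias is $\cO((N_mh)^2)$, uniformly in time and at any friction, for every dissipative potential whose minibatch gradients are Lipschitz up to a bounded term and have half a derivative in a local mean-square sense. Such gradients may jump. The result therefore covers posteriors of networks with ReLU activations and max pooling, restricted to a cube with elastic bounces. Half a derivative cannot be weakened, even by a logarithmic factor. The constants depend on the dimension $d$. For Lipschitz gradients we show that the leading term is still $\cO(h^2\sqrt d)$, with no bound on third derivatives.
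\end{abstract}

\section{INTRODUCTION}

Sampling the posterior of a Bayesian neural network (BNN) calls for a method that reads only a small part of the data at each step. Independent minibatches reduce the bias order of the UBU discretization of kinetic Langevin dynamics from two \citep{SZ} to one \citep{PW}. \citet{PWCL} showed that order two is restored by visiting the minibatches forwards and then backwards. The resulting method is called SMS-UBU.

Their main result, Theorem 5, assumes strongly convex minibatch potentials with a common minimizer, a Lipschitz Hessian, and friction above a threshold. \citet{PJB} removed the common minimizer. More is known for full gradients. \citet{SW} treat smooth non-convex potentials, and \citet{CCLZ} obtain second-order complexity for an exponential midpoint method from strong convexity and a Lipschitz gradient alone.

None of these results applies to a network with ReLU activations or max pooling, whose gradient jumps across hypersurfaces in parameter space. The networks in the experiments of \citet{PWCL} are of this kind. There is reason to fear a loss of order, since a leapfrog step across such a hypersurface makes an energy error of order $h$ \citep{DHN}. Analyses that allow discontinuous drifts, such as \citet{LNZ}, \citet{HLL} and \citet{LMS}, concern Euler-type schemes. The closest positive result is that of \citet{LST}, where symmetric splittings keep order two for a smooth potential with a reflecting boundary. We know of no earlier second-order bound for a fixed-step Langevin sampler with a discontinuous gradient, even without minibatching.

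This article makes three contributions: (i) an $\cO(h^2)$ Wasserstein bound for the unmodified SMS-UBU scheme, at any friction, for non-convex potentials with discontinuous gradients, together with an example showing that its regularity condition cannot be weakened; (ii) a proof that the coefficient of $h^2$ is $\cO(\sqrt d)$ when the gradients are merely Lipschitz; and (iii) a second-order guarantee for localized BNN posteriors, including the elastic bounces used to stay in the localization region.

Section \ref{sec:method} recalls the method and Section \ref{sec:theory} states the results. Section \ref{sec:bnn} applies them to networks, and Section \ref{sec:conc} concludes. All proofs are in the supplement.

\section{Methodology}\label{sec:method}

\subsection{Kinetic Langevin dynamics and the UBU discretization}

The position space is $\R^d$ or a flat torus $(\R/\ell\mathbb Z)^d$, and the target is $\pi\propto e^{-f}$. For friction $\gamma>0$, the dynamics
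\begin{equation}\label{eq:sde}
dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t
\end{equation}
preserves $\bpi=\pi\otimes\mathcal N(0,I_d)$. Let $\mathcal U$ be the exact flow of \eqref{eq:sde} with the force deleted. Given a gradient estimate $g_k$, step $k\ge0$ of UBU runs $\mathcal U$ for time $h/2$, applies the kick $v\mapsto v-hg_k(x)$, and runs $\mathcal U$ for another $h/2$.

\subsection{Symmetric Minibatch Splitting UBU (SMS-UBU)}

Let $f=f_0+\sum_{i=1}^{N_D}f_i$ with locally Lipschitz terms. For a batch $\omega$ of size $N_D/N_m$, put
\[
g_\omega=\nabla f_0+N_m\sum_{i\in\omega}\nabla f_i .
\]
A \emph{cycle} of SMS-UBU draws a partition $\omega_1,\dots,\omega_{N_m}$ of the data and takes $2N_m$ UBU steps with the batches
\[
\omega_1,\dots,\omega_{N_m},\ \omega_{N_m},\dots,\omega_1 .
\]
Each half of a cycle is a \emph{sweep}, and lasts for time
\[
\delta=N_mh .
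\]
Gradients are evaluated only at points that have a density, so their values on null sets do not matter. We write $z_k=(x_k,v_k)$ for the $k$-th iterate and $\tilde\pi_k$ for the law of $x_k$.

\begin{remark}\label{rem:used}
The proofs use three properties of the $g_k$: they are gradient fields chosen independently of $z_0$ and $W$, they average to $\nabla f$ over each sweep, and their order in each cycle is palindromic. Fixed partitions, control variates and full gradients ($N_m=1$) are therefore included.
\end{remark}

\section{Theory}\label{sec:theory}

We give the assumptions, then a convergence result for the scheme, and then the error estimates. Functions on the torus are identified with periodic functions.

\subsection{Assumptions}

\begin{assumption}[Dissipativity]\label{as:diss}
On $\R^d$ there are $m,m'>0$ with $x\cdot\nabla f(x)\ge m|x|^2-m'$ almost everywhere. On the torus nothing is assumed.
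\end{assumption}

\begin{definition}
For a vector field $b$ and $s\in(0,1)$, let $[b]_s$ be the least $M$ such that, for almost all $x,x'$,
\begin{equation}\label{eq:growth}
|b(x)|\le M(1+|x|),\qquad |b(x)-b(x')|\le M(1+|x-x'|),
\end{equation}
and, for all $x$ and all $|y|\le r\le1$,
\begin{equation}\label{eq:morrey}
r^{-d}\int_{|x'-x|\le r}|b(x'+y)-b(x')|^2\,dx'\le M^2\Big(\frac{|y|}{r}\Big)^{2s}.
\end{equation}
\end{definition}

\begin{assumption}[Half a derivative]\label{as:half}
$[g_\omega]_{1/2}\le M$ for every batch $\omega$.
\end{assumption}

\begin{remark}
The quantity $[\cdot]_{1/2}$ is a norm. It is finite for Lipschitz and for $\frac12$-H\"older fields, so the hypotheses of \citet[Theorem 5]{PWCL} imply ours. It is also finite for a bounded jump across a hyperplane, because the integrand in \eqref{eq:morrey} is then supported in a slab of width $|y|$. Thus $\ell^1$ penalties and hinge losses are allowed.
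\end{remark}

\subsection{Convergence of the numerical method}

Unless stated otherwise, $C,c,\delta_0$ denote positive constants that depend only on $d,\gamma,m,m',M$ and, on the torus, $\ell$.

\begin{proposition}\label{prop:mix}
Let Assumption \ref{as:diss} hold, let every $g_\omega$ satisfy \eqref{eq:growth}, and let $\gamma>0$ and $N_mh\le\delta_0$. Then two runs of SMS-UBU started from $z_0$ and $z_0'$ satisfy
\[
\W(\tilde\pi_k,\tilde\pi_k')\le C\big(1+\E|z_0|^2+\E|z_0'|^2\big)^{1/2}e^{-ckh}.
\]
\end{proposition}

\subsection{Error estimates}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:diss} and \ref{as:half} hold, and let $\gamma>0$ and $N_mh\le\delta_0$. Then for every $k\ge0$,
\[
\W(\tilde\pi_k,\pi)\le C\big(1+\E|z_0|^2\big)^{1/2}e^{-ckh}+C(N_mh)^2 .
\]
\end{theorem}

For Lipschitz gradients we can also give the dependence of the leading term on the dimension.

\begin{theorem}\label{thm:dim}
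In the setting of Theorem \ref{thm:main} on $\R^d$, suppose that every $g_\omega$ is $M_0$-Lipschitz. Let $C_P$ be the Poincar\'e constant of $\pi$ and let $\bar g=\max_\omega\|g_\omega\|_{L^2(\pi)}$. Then
\[
\W(\tilde\pi_k,\pi)\le C\big(1+\E|z_0|^2\big)^{1/2}e^{-ckh}
+C_0\,(N_mh)^2\big(\sqrt d+\bar g\big)+C(N_mh)^{25/12},
\]
where $C_0$ depends only on $\gamma,M_0,C_P$, and $C,c,\delta_0$ may also depend on $M_0$.
\end{theorem}

\begin{remark}\label{rem:compare}
If $f$ is $m$-strongly convex and the batches share its minimizer, then $C_P\le1/m$ and $\bar g\le M_0\sqrt{d/m}$. The leading term is then $\cO(h^2\sqrt d)$. \citet{PWCL} obtain $\cO(h^2d)$ from a Lipschitz Hessian, and $\cO(h^2\sqrt d)$ from a stronger bound on third derivatives. In one respect their theorem is not superseded. Our $C,c,\delta_0$ depend on $d$ in a way that we do not track. Under their hypotheses, their bound can therefore be the better one at a given stepsize in high dimension.
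\end{remark}

The last result shows that the exponent $\frac12$ in Assumption \ref{as:half} is the exact threshold for order two, even for a Gaussian target.

\begin{theorem}\label{thm:lower}
There are positive $\Lambda,A_0,h_0,c,C$, depending only on $\gamma$, with the following property. Let $d=1$, $f(x)=x^2/2$ and $N_m=2$, with minibatch gradients $g_\pm(x)=x\pm A\sin(\Lambda x/h)$. If $h\le h_0$, $\sqrt h\le A\le A_0$ and $\E|z_0|^2<\infty$, then
\[
\liminf_{k\to\infty}\W(\tilde\pi_k,\pi)\ge c\,hA^2-Ch^2 .
\]
\end{theorem}

\begin{remark}
If $A$ is a large multiple of $\sqrt h$, then $[g_\pm]_{1/2}$ is bounded uniformly in $h$, so the order in Theorem \ref{thm:main} is attained. Now let $\varpi$ be a concave modulus of continuity with $\varpi(r)/\sqrt r\to\infty$ as $r\to0$, and take $A=\varpi(h)$. The perturbations have modulus $C\varpi$ uniformly in $h$, and the bias divided by $h^2$ tends to infinity.
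\end{remark}

\begin{remark}[Method of proof]
We write the weak error through the backward equation, as in \citet{TT}, and pass to $\W$ through a negative Sobolev norm \citep{Pey}. The chain is compared with a copy of $\bpi$ whose velocity is shifted by the accumulated gradient error. This is the classical change of variables for a rapidly oscillating force \citep[\S30]{LL}. Shifted reference measures, negative Sobolev norms and oscillatory lower-bound examples also appear in \citet{CCLZ}.

The main difficulty is the part of the error that is quadratic in the rough gradients. The usual hypoelliptic gain of $\frac23$ of a derivative \citep{Bou} is too weak to give order two for it. A velocity averaging estimate in the spirit of \citet{GLPS} gains a full derivative and leaves $h^2\log(1/h)$. The logarithm then cancels because the forces are gradients (Lemma \ref{lem:endpoint}).
\end{remark}

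\section{Sampling from neural network posteriors}\label{sec:bnn}

\citet[Section 4]{PWCL} restrict a BNN posterior to a cube $\Omega$ and keep the chain inside by elastic bounces. We take this to mean that after each $\mathcal U$ half-step, a coordinate that has left its interval is reflected and its velocity is reversed, repeatedly if necessary.

Call a function on the closed cube $\Omega$ \emph{piecewise analytic} if it is continuous and agrees at each point with one of finitely many functions that are real analytic near $\Omega$. This class is closed under sums, products, maxima and composition with real analytic functions on $\R^n$. It contains Gaussian log-priors. It also contains, as a function of the weights, the cross-entropy or squared loss of any network built from affine and convolutional layers, ReLU, softplus and max pooling.

\begin{corollary}\label{cor:bnn}
Let $f_0,\dots,f_{N_D}$ be piecewise analytic on $\Omega$, let $\pi\propto e^{-f}1_\Omega$, and let $\gamma>0$. Then SMS-UBU with elastic bounces satisfies the bound of Theorem \ref{thm:main}, with $C,c,\delta_0$ depending only on $\gamma$, $\Omega$ and the $f_i$.
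\end{corollary}

Predictive class probabilities are Lipschitz in the weights on $\Omega$, so their asymptotic bias is $\cO(h^2)$ as well. No convexifying regularizer is needed. Batch normalization makes the loss depend on the partition. By Remark \ref{rem:used}, it is covered when the partition is kept fixed and the variances are regularized by a positive constant.

\section{Conclusion}\label{sec:conc}

The second-order accuracy of SMS-UBU does not depend on convexity, large friction or a continuous gradient. Half a derivative of the minibatch gradients is enough, and no smaller amount is. It remains open to find explicit dimension dependence for discontinuous gradients. Deep networks on all of $\R^d$, whose gradients grow faster than linearly, are also not covered.

\appendix
\bigskip
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Convergence of the SMS-UBU scheme}

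We write $a\lesssim b$ for $a\le Cb$, and $\delta$ is always assumed small enough. Put $z=(x,v)$ and $\ip z=(1+|z|^2)^{1/2}$. On the torus, $|x|$ is read as $0$ in growth bounds. The symbols $\|\cdot\|$ and $\ip{\cdot,\cdot}$ refer to $L^2(dx\,dv)$.

Since $\W^2$ is jointly convex, we condition on the partitions and treat the $g_k$ as deterministic. We view the scheme as a process $Z_t$ that follows $\mathcal U$ and is kicked at the times $t_k=(k+\frac12)h$, so that $Z_{kh}=z_k$. All functions of time with jumps are taken left-continuous. Let $S_{t,T}$ be the transition operator of $Z$, which includes the kicks in $[t,T)$. The estimates below hold equally for $S_{t+,T}$, which omits a kick at $t$. Let $U_\tau$ and $P_\tau$ be the semigroups of $\mathcal U$ and of \eqref{eq:sde}, with generators $L_0$ and $L=L_0-\nabla f\cdot\nabla_v$.

Normalize $f$ so that $\bpi=e^{-f-|v|^2/2}$. Let $\tilde f$ be the convolution of $f$ with a smooth even probability density supported in the unit ball, and put
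\[
H=\tilde f(x)+|v|^2/2,\qquad w_\beta=e^{-\beta H}.
\]
By \eqref{eq:growth}, $|f-\tilde f|+|\nabla f-\nabla\tilde f|\lesssim1$, and the derivatives of $H$ of order at least two are bounded. By Assumption \ref{as:diss}, $c|z|^2-C\le H\lesssim\ip z^2$.

\begin{lemma}\label{lem:short}
Let $\alpha\in(0,1)$ and $\iota>0$. There are $\tau_1>0$ and a function $G$ with $|G-H|\le\iota|z|^2$ such that the following hold, with constants depending also on $\alpha,\iota$. They hold for the scheme and, if $f$ is smooth, for $S_{t,T}=P_{T-t}$.

(a) Let $\beta\in[\frac12,1]$. If $T-t\le4\tau_1$, then $\|w_{\beta+\iota}S_{t,T}\psi\|\lesssim\|w_\beta\psi\|$. If also $T-t\ge\tau_1$, the same holds with the supremum norm on the left.

(b) Let $r_j=jr_1$, where $r_1\in[\tau_1,2\tau_1]$ is a multiple of $2\delta$. Let $V=e^{\alpha G}$ or $V=\ip z^2$. Then $S_{0,r_j}V\lesssim V$. Moreover, two copies started from $z,z'$ at time $r_j$ can be coupled so that at time $r_{j+n}$,
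\[
\E\big[1_{Z\ne Z'}(V(Z)+V(Z'))\big]\lesssim e^{-cn}\big(V(z)+V(z')\big).
\]
\end{lemma}

\begin{proof}
\textbf{Lyapunov functions.} On an interval of length $\tau\le1$, let $W$ be the Brownian increment and $W^*$ its running maximum norm. Gr\"onwall's inequality gives $\sup|Z-z|\lesssim(\tau+h)\ip z+W^*$. Over a cycle the $g_k$ average to $\nabla f$, so by \eqref{eq:growth} the final state $Z$ satisfies
\[
Z-z=2\delta\,\big(v,-\nabla\tilde f(x)-\gamma v\big)+\big(0,\sqrt{2\gamma}\,W\big)+\cO\big(\delta+\delta^2\ip z+\delta W^*\big).
\]
The same expansion holds for the diffusion. Let $G=H+\epsilon\,x\cdot v$, with $\epsilon=0$ on the torus. Its Hessian is bounded, so
\[
G(Z)-G(z)\le2\delta D(z)+\sqrt{2\gamma}\,(v+\epsilon x)\cdot W+C\big(\delta\ip z+\delta^2\ip z^2+(W^*)^2\big),
\]
where $D=-(\gamma-\epsilon)|v|^2-\epsilon\,x\cdot\nabla\tilde f-\epsilon\gamma\,x\cdot v$. Fix $p>1$ with $p\alpha<1$. For small $\epsilon$, Assumption \ref{as:diss} gives $D+p\alpha\gamma|v+\epsilon x|^2\le C-c|z|^2$. H\"older's inequality, with exponent $p$ on the term linear in $W$, now yields
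\[
\log\E\,e^{\alpha(G(Z)-G(z))}\le\delta(C-c|z|^2).
\]
Hence $\E V(Z)\le(1-c\delta)V(z)+C\delta$ for $V=e^{\alpha G}$. By Jensen's inequality the same holds for $V=G+C\asymp\ip z^2$. Iterating over cycles, for some $\vartheta<1$ and $C_1$,
\begin{equation}\label{eq:lyap}
S_{r_j,r_{j+1}}V\le\vartheta V+C_1 .
\end{equation}

\textbf{Comparison with $\mathcal U$.} There is a function $\chi$ on $[0,h/2]$ with $|\chi|\le6$ and $\int\chi=\int e^{\gamma r}\chi(r)\,dr=h$. Indeed, let $I_1,I_2$ be the integrals of $e^{\gamma r}-1$ over the two halves of the interval. Then $I_2\ge3I_1$, and we take $\chi=4I_2/(I_2-I_1)$ on the first half and $\chi=-4I_1/(I_2-I_1)$ on the second.

Replace the kick at $t_k$ by the adapted force $-\chi(r-t_k)g_k(X_{t_k})$ for $r\in[t_k,t_k+h/2]$. The two conditions on $\chi$ say that $x+v/\gamma$ and $v$ are unchanged at time $t_k+h/2$. Suppose that $T$ is in no interval $(t_k,t_k+h/2)$ and that $T-t\le4\tau_1$. Girsanov's theorem then expresses $S_{t,T}$ as an expectation over paths of $\mathcal U$ with a density $\mathcal E$. The squared force has integral $\lesssim\tau_1(\ip z^2+(W^*)^2)$. So $\E\mathcal E^2+\E\mathcal E^{-1}\lesssim e^{C\tau_1|z|^2}$ for small $\tau_1$. By the Cauchy--Schwarz inequality, for all $\psi$ and Borel sets $B$,
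\begin{equation}\label{eq:gir}
|S_{t,T}\psi|^2\lesssim e^{C\tau_1|z|^2}U_{T-t}(\psi^2),\qquad
(U_{T-t}1_B)^2\lesssim e^{C\tau_1|z|^2}S_{t,T}1_B .
\end{equation}
For the diffusion, Girsanov's theorem applies directly.

\textbf{Part (a).} In time $\tau\le4\tau_1$, $\mathcal U$ maps $z$ to $\Phi_\tau z+\zeta$. Here $\Phi_\tau=I+\cO(\tau)$ is linear and $\zeta$ is a centred Gaussian with covariance $\cO(\tau)$. For any $\iota'>0$ and small enough $\tau_1$,
\[
H(\Phi_\tau z+\zeta)\le H(z)+\iota'|z|^2+C_{\iota'}(1+|\zeta|^2).
\]
With \eqref{eq:gir} this gives
\[
|w_{\beta+\iota}S_{t,T}\psi|^2(z)\lesssim\E\big[e^{C_\iota|\zeta|^2}(w_\beta\psi)^2(\Phi_\tau z+\zeta)\big].
\]
For small $\tau_1$, the density of $\zeta$ times $e^{C_\iota|\zeta|^2}$ has bounded integral, which gives the $L^2$ bound. For $\tau\ge\tau_1/2$ it is also bounded, including after periodization, which gives the supremum bound.

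If $T\in(t_k,t_k+h/2)$, factor off the last kick and the last flight. The kick preserves Lebesgue measure and changes $H$ by $\cO(h\ip z^2)$. Each of the three factors therefore costs an arbitrarily small increase of $\beta$.

\textbf{Part (b).} We follow \citet{HM}. Suppose that $V(z)+V(z')\le4C_1/(1-\vartheta)$. The Gaussian kernels satisfy $U_{r_1}1_{B^c}(z)+U_{r_1}1_B(z')\ge c$ for all $B$. By \eqref{eq:gir}, the two copies can then be made equal after one block with probability at least some $c_1>0$. Put
\[
\mathsf d(z,z')=1_{z\ne z'}\big(2+\lambda V(z)+\lambda V(z')\big),\qquad\lambda=c_1/(2C_1).
\]
By \eqref{eq:lyap}, the expectation of $\mathsf d$ after one block is at most $2-c_1+\lambda\vartheta(V(z)+V(z'))$. For all other pairs it is at most $2+\lambda\frac{1+\vartheta}2(V(z)+V(z'))$. In both cases $\mathsf d$ contracts by a fixed factor. The moment bound follows from \eqref{eq:lyap}.
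\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
Apply Lemma \ref{lem:short}(b) with $V=\ip z^2$. On the last incomplete block, drive both copies by the same noise. Equal copies stay equal, and second moments grow by at most a constant factor.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\frac12\le\beta<\beta'<1$, $T>0$ and $\|w_\beta\psi\|\le1$. There is a constant $c_\psi$ with $|c_\psi|\lesssim1$ such that
\[
\|w_{\beta'}(S_{t,T}\psi-c_\psi)\|\lesssim e^{-c(T-t)},\qquad0\le t\le T.
\]
For smooth $f$ the same holds for $P_{T-t}$, with $c_\psi=\bpi(\psi)$.
\end{lemma}

\begin{proof}
Take $\alpha=(\beta+\beta')/2$ and $V=e^{\alpha G}$. Choose $\iota$ so small that $1/w_{\beta+\iota}\lesssim V$ and $w_{\beta'-\iota}V\in L^2$. If $T<\tau_1$, use Lemma \ref{lem:short}(a) with $c_\psi=0$.

Otherwise choose $J$ with $\tau_1\le T-r_J\le4\tau_1$, and put $\psi_j=S_{r_j,T}\psi$ and $c_\psi=\psi_0(0)$. By (a), $|\psi_J|\lesssim V$. By (b), $|c_\psi|\lesssim1$ and
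\[
|\psi_j(z)-\psi_j(z')|\lesssim e^{-c(J-j)}(V(z)+V(z')).
\]
Integrating $z'$ against the law of $Z_{r_j}$ given $Z_0=0$ gives $|\psi_j-c_\psi|\lesssim e^{-c(J-j)}V$. Part (a) covers the times between the $r_j$ and after $r_J$. For the diffusion, integrating the bound at $t=0$ against $\bpi$ gives $|c_\psi-\bpi(\psi)|\lesssim e^{-cT}$.
\end{proof}

\section{Wasserstein bias bounds}

In this section $s\in\{\frac12,\frac{13}{24}\}$ and $[g_\omega]_s\lesssim1$. The first value is used for Theorem \ref{thm:main} and the second for Theorem \ref{thm:dim}. By Proposition \ref{prop:mix} we may start the scheme from $\bpi$.

We may also assume that the $g_\omega$ are smooth with bounded derivatives, provided that no estimate depends on those derivatives. Indeed, mollification preserves the assumptions up to constants. As its scale tends to zero, the targets converge in $L^1$ and the gradients converge almost everywhere. Kicks preserve Lebesgue measure, so they converge strongly as operators on $L^1$. The law of each iterate therefore converges in $L^1$, and $\W$ is lower semicontinuous. For Lipschitz gradients and an even mollifier, $f$ converges uniformly, so $C_P$ and $\bar g$ converge too.

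\subsection{The Kolmogorov semigroup}

Let $\xi,\eta$ be the Fourier variables of $x,v$. Let $H_v^\nu$ and $\cH^\nu$ be the $L^2$ spaces whose norms have Fourier multipliers $\ip\eta^\nu$ and $(\ip\eta+|\xi|^{1/3})^\nu$. For $N\in\{1,2,4,\dots\}$ let $\Pi_N$ project onto $N\le\ip\xi<2N$, and put
\[
\Pi=\sum_{N\le1/\delta}\Pi_N,\qquad
\|g\|_{B^\sigma}=\sup_NN^\sigma\|\Pi_Ng\|,\qquad
\|g\|_{B_*^\sigma}=\sup_NN^\sigma\|\Pi_Ng\|_{H_v^{3/4}}.
\]
Let $\Delta_yg=g(\cdot+y)-g$ denote a difference in $x$. For $0<\sigma<1$, the $B^\sigma$ norm is equivalent to $\|g\|+\sup_{|y|\le1}|y|^{-\sigma}\|\Delta_yg\|$, and similarly for $B^\sigma_*$. We write $g\in\varepsilon\cP^\sigma$ if $\|v^j\partial_v^lg\|_{B^\sigma}\le C_{j,l}\,\varepsilon$ for all multi-indices $j,l$.

Let $K=-v\cdot\nabla_x+\gamma\Delta_v-1$, where $\Delta_v$ is the Laplacian in $v$. It maps $\cP^\sigma$ to $\cP^{\sigma-1}$, commutes with $\Pi_N$, and satisfies
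\begin{equation}\label{eq:fourier}
\widehat{e^{\tau K}g}(\xi,\eta)=\hat g(\xi,\eta+\tau\xi)\exp\Big(-\tau-\gamma\int_0^\tau|\eta+r\xi|^2dr\Big).
\end{equation}
The integral is at least $c\,(\tau|\eta|^2+\tau|\eta+\tau\xi|^2+\tau^3|\xi|^2)$. The shift of $\eta$ changes $\ip\eta+|\xi|^{1/3}$ by a factor of at most $1+\tau|\xi|^{2/3}$. Hence, for $K$ and for its adjoint $K^*$,
\begin{align}
\|e^{\tau K}g\|_{\cH^{\nu'}}&\lesssim\tau^{-(\nu'-\nu)/2}e^{-\tau/2}\|g\|_{\cH^\nu}&&(\nu\le\nu'),\label{eq:K1}\\
\|e^{\tau K}\Pi_Ng\|_{H_v^j}&\lesssim\tau^{-j/2}e^{-\tau/2-c\tau^3(N^2-1)}\|\Pi_Ng\|&&(j=0,1).\label{eq:K2}
\end{align}
The bound \eqref{eq:K1} also holds between the spaces $H_v^\nu$ and $H_v^{\nu'}$ when $\nu\le0\le\nu'$. The factor in \eqref{eq:K2}, even when multiplied by $e^{\tau/4}$, has integral $\lesssim N^{-2/3}$ for $j=0$ and $\lesssim N^{-1/3}$ for $j=1$.

\begin{lemma}[Velocity averaging]\label{lem:avg}
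For any $F$ and any family $(g_\tau)$,
\[
\int_0^\infty|\ip{F,e^{\tau K}\Pi_Ng_\tau}|\,d\tau\lesssim N^{-1}\|\Pi_NF\|_{H_v^{3/4}}\sup_\tau\|\Pi_Ng_\tau\|_{H_v^2}.
\]
\end{lemma}

\begin{proof}
The case $N=1$ follows from \eqref{eq:K2}. For $N\ge2$, by \eqref{eq:fourier} the integrand is $\lesssim n(\tau)\|\Pi_Ng_\tau\|_{H^2_v}$, where $n(\tau)=\|\ip{\eta+\tau\xi}^{-2}\widehat{\Pi_NF}\|$. On the support of $\widehat{\Pi_NF}$ we have $\ip{\tau N}\lesssim\ip\eta\ip{\eta+\tau\xi}$ and $\int_0^\infty\ip{\eta+\tau\xi}^{-5/2}d\tau\lesssim1/N$. Therefore
\[
\int_0^\infty\ip{\tau N}^{3/2}n(\tau)^2d\tau\lesssim N^{-1}\|\Pi_NF\|_{H_v^{3/4}}^2 .
\]
Since $\int_0^\infty\ip{\tau N}^{-3/2}d\tau\lesssim1/N$, the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $[b]_s\lesssim1$, $\iota>0$ and $b_1=e^{-\iota\tilde f}b$. For $\sigma\in(0,1)\setminus\{s\}$ and $|y|\le1$,
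\begin{equation}\label{eq:mult}
\|(\Delta_yb_1)g\|\lesssim|y|^{\min(\sigma,s)}\|g\|_{B^\sigma}.
\end{equation}
Multiplication by $b_1$ is bounded from $B^\sigma$ to $B^{\min(\sigma,s)}$, from $B_*^\sigma$ to $B_*^{\min(\sigma,s)}$, and from $\cH^\nu$ to $\cH^{\nu'}$ for $0\le\nu'<\min(\nu,3s)$.
\end{lemma}

\begin{proof}
The field $b_1$ is bounded and satisfies \eqref{eq:morrey} up to a constant. Let $\zeta$ be a Schwartz function of $x$ with $\hat\zeta=1$ on $|\xi|\le2$, and let $\zeta_N=N^d\zeta(N\cdot)$. Then $\Pi_Ng=\zeta_N*\Pi_Ng$, so $|\Pi_Ng|^2\lesssim|\zeta_N|*|\Pi_Ng|^2$. Covering space by balls of radius $1/N$ gives $|\zeta_N|*|\Delta_yb_1|^2\lesssim\min(1,N|y|)^{2s}$. Thus
\[
\|(\Delta_yb_1)\Pi_Ng\|\lesssim\min(1,N|y|)^s\|\Pi_Ng\|,
\]
and summing over $N$ proves \eqref{eq:mult}. The bound on $B^\sigma$ follows from $\Delta_y(b_1g)=b_1(\cdot+y)\Delta_yg+(\Delta_yb_1)g$. The other two follow because $b_1$ commutes with Fourier multipliers in $v$, and $\cH^\nu$ is the intersection of $H_v^\nu$ with the Sobolev space of order $\nu/3$ in $x$.
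\end{proof}

Multiplication by a Schwartz function is bounded on all these spaces. For $\beta>\beta'$ the ratio $w_\beta/w_{\beta'}$ is a Schwartz function. So polynomial factors, derivatives of $H$ and the factor $e^{\iota\tilde f}$ can be absorbed by an arbitrarily small change of $\beta$. We do this finitely many times without comment.

\subsection{The backward equation}

The measure $\pi$ satisfies a Poincar\'e inequality with constant $\lesssim1$. For $e^{-\tilde f}$ this follows from dissipativity \citep{BBCG}, and $\pi$ is a bounded perturbation of it. Fix $T\in h\mathbb N$ and $\varphi\in C_c^\infty+\R$, a function of $x$ with $\pi(\varphi)=0$ and $\|\nabla\varphi\|_{L^2(\pi)}\le1$. Put
\[
u_t=P_{T-t}\varphi,\qquad\fe(t)=e^{-c(T-t)},\qquad\fm(t)=\big(1+(T-t)^{-7/8}\big)\fe(t),
\]
with $c\le\frac14$ small. Then $-\partial_tu_t=Lu_t=P_{T-t}(v\cdot\nabla\varphi)$.

\begin{lemma}\label{lem:back}
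Let $w=w_\beta$ with any fixed $\beta\in(\frac12,1)$. Then
\begin{align*}
\|wu_t\|_{\cH^\nu}&\lesssim\big(1+(T-t)^{(3-\nu)/2}\big)\fe(t)&&(0\le\nu<2+3s),\\
\|wLu_t\|_{\cH^\nu}&\lesssim\big(1+(T-t)^{-\nu/2}\big)\fe(t)&&(0\le\nu<2).
\end{align*}
\end{lemma}

\begin{proof}
Let $\psi$ be $\varphi$ or $v\cdot\nabla\varphi$. Then $\bpi(\psi)=0$ and $\|w_{1/2}\psi\|\lesssim1$, so Lemma \ref{lem:decay} gives the case $\nu=0$. For $w'=w_{\beta'}$ with $\frac12<\beta'<\beta$,
\begin{equation}\label{eq:conj}
wLg=K^*(wg)+\mathcal N(w'g).
\end{equation}
Here $\mathcal N$ is a first-order differential operator in $v$. Its coefficients are Schwartz functions with Gaussian decay, some of them multiplied by a component of $\nabla f$. It maps $H_v^\nu$ to $H_v^{\nu-1}$. By Lemma \ref{lem:mult} it also maps $\cH^\nu$ to $\cH^{\nu'}$ for $0\le\nu'<\min(\nu-1,3s)$. Duhamel's formula reads
\[
wP_\tau\psi=e^{\tau K^*}(w\psi)+\int_0^\tau e^{(\tau-r)K^*}\mathcal N(w'P_r\psi)\,dr .
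\]
By \eqref{eq:K1}, the integral gains any order less than two with an integrable kernel. We obtain in turn bounds in $H_v^{1/2}$, in $H_v^1$, and in $\cH^\nu$ for $\nu<2$. For $\psi=\varphi$, two more rounds give $\nu<3$ and then $\nu<2+3s$.

For $\psi=v\cdot\nabla\varphi$, the sources in the three rounds are $\cO(1)$, $\cO(r^{-1/4})$ and $\cO(r^{-1/2})$ near $r=0$. For $\psi=\varphi$ we have $\|w\varphi\|_{\cH^3}\lesssim1$, and all sources are bounded. In each round the integral is thus no more singular than the bound \eqref{eq:K1} for $e^{\tau K^*}(w\psi)$, which is the stated one.
\end{proof}

Put $F_t[b]=w\,b\cdot\nabla_vu_t$. It is linear in $b$, and $F_T=0$. For $[b]_s\lesssim1$, Lemmas \ref{lem:mult} and \ref{lem:back} give
\begin{align}
\|wu_t\|_{H_v^2}+\|w\nabla_vu_t\|_{B^{7/12}}+\|F_t[b]\|_{\cH^1}+\|\ip vF_t[b]\|_{B^s}&\lesssim\fe(t),\label{eq:F1}\\
\|F_t[b]\|_{B_*^s}+\|wLu_t\|_{B^{7/12}}+\|wLu_t\|_{H^1_v}&\lesssim\fm(t),\label{eq:F2}\\
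\|(\partial_tF_t)[b]\|&\lesssim\big(1+(T-t)^{-1/2}\big)\fe(t).\label{eq:F3}
\end{align}
For \eqref{eq:F1} take $\nu=\frac{11}4$ and note that $\frac7{12}>s$. For the first term of \eqref{eq:F2} take $\nu=1+\frac34+3(s+\frac1{24})$, which is less than $2+3s$ and at most $\frac72$. The remaining bounds use the estimate for $Lu_t$ with $\nu=\frac74$ and $\nu=1$.

\subsection{The forward equation}

Let $\mu$ be Lebesgue measure on $[0,\infty)$ plus an atom of mass $h$ at each $t_k$. Put $b_t=g_k$ for $t=t_k$ and $b_t=-\nabla f$ otherwise. Define the gradient fields
\[
a_t=\int_{[0,t)}b_{t'}\,\mu(dt'),\qquad\theta_t=\int_0^ta_{t'}\,dt' .
\]
The field $a_t$ vanishes at the end of each sweep. On each cycle the measure $b_t\,\mu(dt)$ is symmetric about the midpoint, so $\theta_t$ vanishes at the end of each cycle. Hence $a_t$ and $\theta_t$ are linear combinations of the $g_k$ with total absolute weight at most $2\delta$ and $2\delta^2$, and
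\begin{equation}\label{eq:prim}
[b_t]_s\lesssim1,\qquad[a_t]_s\lesssim\delta,\qquad[\theta_t]_s\lesssim\delta^2 .
\end{equation}
For linear maps $\mathcal T_t$ that are absolutely continuous in $t$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_{(t',T]}\mathcal T_t[b_t]\,\mu(dt)=\mathcal T_T[a_T]-\mathcal T_{t'}[a_{t'+}]-\int_{t'}^T(\partial_t\mathcal T_t)[a_t]\,dt .
\end{equation}
Since $T$ is at distance $h/2$ from the nearest kick, $\int_0^T\fm\,d\mu\lesssim1$.

The density $p_t$ of $Z_t$ solves $\partial_tp=L_0^*p$ between kicks. At $t_k$ it jumps by $D_kp(x,v)=p(x,v+hg_k(x))-p(x,v)$. For any weight $w=w_\beta$, this forward equation can be written as
\begin{equation}\label{eq:fwd}
dp_t=wK(p_t/w)\,dt+E_t^wp_t\,\mu(dt),
\end{equation}
where $E_t^w=D_k/h$ for $t=t_k$, and $E_t^w=L_0^*-wK(\cdot/w)$ otherwise.

We write $\wn g_\nu\lesssim\varepsilon$ if $\|g/w_\beta\|_{H_v^\nu}\lesssim\varepsilon$ for some absolute constant $\beta>\frac12$, which may decrease from one use to the next. Between kicks, $E_t^w$ is a first-order operator in $v$ with smooth coefficients of polynomial growth. At a kick, $E^w_tg=\int_0^1g_k\cdot\nabla_vg(x,v+rhg_k)\,dr$. The shift is an isometry of $H_v^\nu$ and changes $H$ by $\cO(h\ip z^2)$. In both cases,
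\begin{equation}\label{eq:E}
\wn g_\nu\lesssim\varepsilon\quad\Longrightarrow\quad\wn{E_t^wg}_{\nu-1}\lesssim\varepsilon .
\end{equation}

We compare $p_t$ with the shifted density
\[
q_t(x,v)=\bpi(x,v+a_t(x))=\bpi+a_t\cdot\nabla_v\bpi+q_t',
\]
where the second equality defines $q_t'$. The position marginal of $q_t$ is $\pi$. It jumps by $D_kq$ at $t_k$, and $\partial_tq=-\nabla f\cdot\nabla_vq$ between kicks. Therefore $\rho_t=p_t-q_t$ starts from $0$ and solves \eqref{eq:fwd} with the extra source $L^*q_t\,dt=L^*(q_t-\bpi)\,dt$.

Put $w^1=w_{3/4}$, $R[b]=L^*(b\cdot\nabla_v\bpi)/w^1$ and $R_t'=L^*q_t'/w^1$. For $[b]_s\lesssim1$,
\begin{equation}\label{eq:prof}
b\cdot\nabla_v\bpi/w^1\in\cP^s,\qquad q_t'/w^1\in\delta^2\cP^s,\qquad R[b]\in\cP^{s-1},\qquad R_t'\in\delta^2\cP^{s-1}.
\end{equation}
To check the first two, write $q_t'=\int_0^1(1-r)(a_t\cdot\nabla_v)^2\bpi(x,v+ra_t)\,dr$. The differences $\Delta_y$ of these functions and of their $v$-derivatives are bounded by $Ce^{-c|z|^2}(|y|+|\Delta_yb|)$ and $Ce^{-c|z|^2}\delta(\delta|y|+|\Delta_ya_t|)$ respectively. Now use \eqref{eq:morrey} with $r=1$. The same argument applies after multiplication by $\nabla f$, and the term $v\cdot\nabla_x$ of $L^*$ costs one derivative. This gives the last two.

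Define the first approximation of $\rho$ by
\[
\rho_t^1=w^1r_t,\qquad r_t=\int_0^te^{(t-t')K}\big(R[a_{t'}]+R'_{t'}\big)\,dt' .
\]
Integrating the first term by parts,
\begin{equation}\label{eq:low}
\Pi r_t=\Pi R[\theta_t]+Y_t,\qquad Y_t=\int_0^te^{(t-t')K}\Pi J_{t'}\,dt',\qquad J_t=KR[\theta_t]+R_t'\in\delta^2\cP^{s-2}.
\end{equation}
By \eqref{eq:K2},
\begin{equation}\label{eq:rN}
\|\Pi_Nr_t\|\lesssim\delta N^{1/3-s},\qquad\|\Pi_NY_t\|\lesssim\delta^2N^{4/3-s}.
\end{equation}
Finally, let $\fs(t)=(h/(t-t_k))^{3/4}$ for $t\in(t_k,t_{k+1}]$, where $t_{-1}=-h/2$. Then $\fs\ge1$, $\fs(t_k)=1$, and $\fs$ has $\mu$-integral $5h$ over each such interval.

\begin{lemma}\label{lem:rho}
For all $t$, $\wn{\rho_t^1}_0\lesssim\delta^{s+2/3}$ and $\wn{\rho_t}_0\lesssim\delta^{s+2/3}\fs(t)$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\delta^{s+2/3}$. Sum the first bound of \eqref{eq:rN} over $N>1/\delta$. For $N\le1/\delta$, use \eqref{eq:low} and the second bound. This gives $\|r_t\|\lesssim\varepsilon$.

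With weights $w^2,w^3$ of successively smaller exponents, define for $j=1,2$
\[
\rho_t^{j+1}=w^{j+1}\int_{[0,t)}e^{(t-t')K}\big(E_{t'}^{w^j}\rho_{t'}^j/w^{j+1}\big)\,\mu(dt').
\]
Treating the last two intervals between kicks separately, one finds
\[
\int_{[0,t)}(t-t')^{-3/4}e^{-(t-t')/2}\,\fs(t')\,\mu(dt')\lesssim\fs(t).
\]
So \eqref{eq:E} and the $H_v$ version of \eqref{eq:K1} give $\wn{\rho_t^2}_{1/2}\lesssim\varepsilon\fs(t)$, and then $\wn{\rho_t^3}_1\lesssim\varepsilon\fs(t)$.

The remainder $\rho^4=\rho-\rho^1-\rho^2-\rho^3$ starts from $0$ and solves \eqref{eq:fwd} with the extra source $E_t^{w^3}\rho_t^3\,\mu(dt)$. By \eqref{eq:E}, $\wn{E_t^{w^3}\rho_t^3}_0\lesssim\varepsilon\fs(t)$. Let $\psi\in C_c^\infty$ with $\|w_\beta\psi\|\le1$, for $\beta>\frac12$ close enough to $\frac12$. Lemma \ref{lem:decay} gives
\[
|\ip{\psi-c_\psi,\rho_t^4}|=\Big|\int_{[0,t)}\ip{S_{t'+,t}\psi-c_\psi,E_{t'}^{w^3}\rho_{t'}^3}\,\mu(dt')\Big|\lesssim\varepsilon .
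\]
Since $\rho_t$ has total mass zero, $|\ip{1,\rho_t^4}|=|\ip{1,\rho_t^1+\rho_t^2+\rho_t^3}|\lesssim\varepsilon\fs(t)$. Hence $\wn{\rho_t^4}_0\lesssim\varepsilon\fs(t)$.
\end{proof}

\subsection{Expansion of the error}

Define the bilinear form $Q_t(b,b')=\ip{F_t[b],\Pi R[b']}$, where $F_t$ is taken with the weight $w^1$.

\begin{proposition}\label{prop:exp}
With $k=T/h$,
\[
\tilde\pi_k(\varphi)=\int_0^T\ip{Lu_t,q_t-\bpi}\,dt+\int_0^TQ_t(a_t,a_t)\,dt+\cO(\delta^{1+2s}).
\]
\end{proposition}

\begin{proof}
The position marginal of $q_T$ is $\pi$, so $\tilde\pi_k(\varphi)=\ip{u_T,\rho_T}$. Between kicks,
\[
\partial_t\ip{u_t,\rho_t}=\ip{\nabla f\cdot\nabla_vu_t,\rho_t}+\ip{Lu_t,q_t-\bpi}.
\]
At $t=t_j$ the pairing jumps by $\ip{u_t(x,v-hg_j)-u_t,\rho_t}$. By \eqref{eq:F1} and Lemma \ref{lem:rho}, this equals $-h\ip{g_j\cdot\nabla_vu_t,\rho_t}+\cO(h^2\delta^{s+2/3}\fe(t))$. The remainders sum to $\cO(\delta^{s+5/3})$, so
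\begin{equation}\label{eq:id}
\tilde\pi_k(\varphi)=\int_0^T\ip{Lu_t,q_t-\bpi}\,dt-\int_0^T\ip{b_t\cdot\nabla_vu_t,\rho_t}\,\mu(dt)+\cO(\delta^{1+2s}).
\end{equation}
In the second integral we split $\rho$ into $\rho-\rho^1$ and $\rho^1$.

\textbf{Contribution of $\rho-\rho^1$.} Let $w=w_\beta$ with $\beta>\frac12$ close enough to $\frac12$, and take $F_t$ with this weight. The function $n_t=(\rho_t-\rho_t^1)/w$ starts from $0$ and solves
\[
dn_t=Kn_t\,dt+\Xi_t\,\mu(dt),\qquad w\,\Xi_t=E_t^w(\rho_t-\rho_t^1)+E_t^{w^1}\rho_t^1 .
\]
By \eqref{eq:E} and Lemma \ref{lem:rho}, $\|\Xi_t\|_{H_v^{-1}}\lesssim\delta^{s+2/3}\fs(t)$. By Duhamel's formula and Fubini's theorem, the contribution equals
\[
\int_0^T\ip{e_{t'},\Xi_{t'}}\,\mu(dt'),\qquad e_{t'}=\int_{(t',T]}e^{(t-t')K^*}F_t[b_t]\,\mu(dt).
\]
It is $\cO(\delta^{1+2s})$ once we show that
\begin{equation}\label{eq:e}
\|e_{t'}\|_{H_v^1}\lesssim\delta^{s+1/3}\fe(t').
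\end{equation}

By \eqref{eq:K1} and \eqref{eq:F1}, the times $t\le t'+\delta$ contribute $\cO(\delta\,\fe(t'))$. For $t>t'+\delta$, the factor in \eqref{eq:K2} is decreasing and $\delta\ge h$, so its sum over atoms is bounded by its integral. The frequencies $N>1/\delta$ thus contribute at most
\[
C\fe(t')\sum_{N>1/\delta}N^{-s-1/3}\lesssim\delta^{s+1/3}\fe(t').
\]
For the other frequencies, apply \eqref{eq:parts} on $(t'+\delta,T]$. The boundary terms are $\cO(\delta\,\fe(t'))$. The integrand is $e^{(t-t')K^*}\Pi$ applied to
\[
(\partial_tF_t)[a_t]+\nabla_x\cdot(vF_t[a_t])+(\gamma\Delta_v-1)F_t[a_t].
\]
For the first term use \eqref{eq:F3} and \eqref{eq:K1}. For the second use \eqref{eq:F1} and \eqref{eq:K2}. For the third use \eqref{eq:F1} and \eqref{eq:K1} from $\cH^{-1}$ to $\cH^1$. Together they contribute at most
\[
C\delta\,\fe(t')\Big(1+\sum_{N\le1/\delta}N^{2/3-s}+\log\frac1\delta\Big)\lesssim\delta^{s+1/3}\fe(t').
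\]
This proves \eqref{eq:e}.

\textbf{Contribution of $\rho^1$.} Now take $F_t$ with the weight $w^1$. The contribution is $\int_0^T\ip{F_t[b_t],r_t}\,\mu(dt)$. Lemma \ref{lem:avg}, with \eqref{eq:F2} and \eqref{eq:prof}, gives
\[
|\ip{F_t[b_t],\Pi_Nr_t}|\lesssim N^{-1}\cdot\fm(t)N^{-s}\cdot\delta N^{1-s}=\fm(t)\,\delta N^{-2s}.
\]
So the frequencies $N>1/\delta$ contribute $\cO(\delta^{1+2s})$.

For the rest, insert \eqref{eq:low} and apply \eqref{eq:parts} on $(0,T]$. There are no boundary terms, since $a_{0+}=0$ and $F_T=0$. We obtain
\[
-\int_0^T\Big(Q_t(a_t,a_t)+\ip{(\partial_tF_t)[a_t],\Pi r_t}+\ip{F_t[a_t],\partial_tY_t}\Big)\,dt .
\]
The second term is $\cO(\fm(t)\,\delta^{s+5/3})$, by \eqref{eq:F3} and $\|r_t\|\lesssim\delta^{s+2/3}$. In the third,
\[
\partial_tY_t=\Pi J_t+\int_0^te^{(t-t')K}\Pi KJ_{t'}\,dt',\qquad KJ_{t'}\in\delta^2\cP^{s-3}.
\]
Estimating the first part directly and the second by Lemma \ref{lem:avg},
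\[
|\ip{F_t[a_t],\partial_tY_t}|\lesssim\fm(t)\,\delta^3\sum_{N\le1/\delta}N^{2-2s}\lesssim\fm(t)\,\delta^{1+2s}.
\]
Substituting into \eqref{eq:id} completes the proof.
\end{proof}

For $s=\frac12$, each frequency $N\le1/\delta$ contributes $\cO(1)$ to $Q_t(b,b')$. Summing these bounds would cost a factor $\log(1/\delta)$. The next lemma removes that factor on the diagonal.

\begin{lemma}\label{lem:endpoint}
If $b$ is a gradient field with $[b]_{1/2}\lesssim1$, then $|Q_t(b,b)|\lesssim\fe(t)$.
\end{lemma}

\begin{proof}
Put $\Gamma=\bpi/w^1$, $\Psi=w^1\nabla_vu_t/\fe(t)$, $F=b\cdot\Psi$ and $X=(b\cdot v)\Gamma$. Then $R[b]-v\cdot\nabla_xX$ is bounded in $L^2$, so it suffices to show that $\ip{\Pi F,v\cdot\nabla_xX}=\cO(1)$.

Let $b^\delta$ be the mollification of $b$ at scale $\delta$. It is a gradient field with $[b^\delta]_{1/2}\lesssim1$. Define $F^\delta$ and $X^\delta$ with $b^\delta$ in place of $b$. Both $b-b^\delta$ and $\delta\nabla b^\delta$ are integrals of $\Delta_yb$ over $|y|\le\delta$ against kernels of bounded mass. So \eqref{eq:morrey}, \eqref{eq:mult} and \eqref{eq:F1} give
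\[
\|F-F^\delta\|+\|F-\Pi F\|+\delta\|\nabla_x\Pi F\|\lesssim\delta^{1/2},\qquad
\|v(X-X^\delta)\|+\delta\|v\cdot\nabla_xX^\delta\|\lesssim\delta^{1/2}.
\]
We may therefore replace $X$ by $X^\delta$, and then $\Pi F$ by $F^\delta$, each at a cost $\cO(1)$. This leaves $\ip{\Psi,b^\delta\,v\cdot\nabla_x(l\Gamma)}$, where $l=b^\delta\cdot v$.

Because $\nabla b^\delta$ is symmetric, $(v\cdot\nabla_x)b^\delta=\nabla_xl$. Hence
\[
b^\delta\,v\cdot\nabla_x(l\Gamma)=(v\cdot\nabla_x)(b^\delta l\,\Gamma)-\tfrac12\nabla_x(l^2\Gamma)+\tfrac12l^2\nabla_x\Gamma .
\]
As in \eqref{eq:prof}, $b^\delta l\,\Gamma$ and $l^2\Gamma$ lie in $\cP^{1/2}$. The last term is bounded in $L^2$. So the right side is bounded in $B^{-1/2}$. By \eqref{eq:F1}, $\Psi$ is bounded in $B^{7/12}$. The pairing is thus $\lesssim\sum_NN^{-1/12}\lesssim1$.
\end{proof}

\subsection{Proofs of the upper bounds}

We use the following inequality of \citet[Theorem 1]{Pey}:
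\[
\W(\tilde\pi_k,\pi)\le2\sup\big\{\tilde\pi_k(\varphi)-\pi(\varphi):\|\nabla\varphi\|_{L^2(\pi)}\le1\big\}.
\]
By Lemma \ref{lem:rho}, $d\tilde\pi_k/d\pi\in L^2(\pi)$. By density, it therefore suffices to bound $\tilde\pi_k(\varphi)$ for the test functions fixed above.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $s=\frac12$ in Proposition \ref{prop:exp}. The integral of $Q_t(a_t,a_t)$ is $\cO(\delta^2)$ by Lemma \ref{lem:endpoint} and \eqref{eq:prim}. The integral of $\ip{Lu_t,q_t'}$ is $\cO(\delta^2)$ by \eqref{eq:prof}.

It remains to bound $\int_0^T\ip{w^1Lu_t,X[a_t]}\,dt$, where $X[b]=b\cdot\nabla_v\bpi/w^1$. By \eqref{eq:F2} and \eqref{eq:prof}, the frequencies $N>1/\delta$ contribute $\lesssim\delta\sum_{N>1/\delta}N^{-13/12}\lesssim\delta^2$. Integrating by parts, the other frequencies give
\[
\ip{w^1L\varphi,\Pi X[\theta_T]}+\int_0^T\ip{w^1L^2u_t,\Pi X[\theta_t]}\,dt .
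\]
The first term is $\cO(\delta^2)$. By \eqref{eq:conj} and \eqref{eq:F2}, $w^1L^2u_t$ differs from $K^*(w^1Lu_t)$ by $\cO(\fm(t))$ in $L^2$. Since $KX[\theta_t]\in\delta^2\cP^{-1/2}$, the integrand is $\lesssim\delta^2\fm(t)\sum_NN^{-1/12}$. Thus $|\tilde\pi_k(\varphi)|\lesssim\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Take $s=\frac{13}{24}$, so that the remainder in Proposition \ref{prop:exp} is $\cO(\delta^{25/12})$. For Lipschitz $b$, $R[b]$ is bounded in $L^2$. So by \eqref{eq:F1}, deleting $\Pi$ from $Q_t(a_t,a_t)$ costs $\cO(\delta^{2+s}\fe(t))$. Put $B=a_t\cdot\nabla_v$. Replacing $q_t'$ by $\frac12B^2\bpi$ costs $\cO(\delta^3\fe(t))$.

Since $\bpi(LB^2u_t)=0$, the terms quadratic in $a_t$ add up to
\[
\tfrac12\bpi(B^2Lu_t)-\bpi(BLBu_t)=\tfrac12\bpi\big([B,[B,L]]u_t\big).
\]
Direct computation gives
\[
[B,L]=a_t\cdot\nabla_x-((v\cdot\nabla)a_t)\cdot\nabla_v-\gamma B,\qquad
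[B,[B,L]]=-2((a_t\cdot\nabla)a_t)\cdot\nabla_v .
\]
Integrating the linear term by parts in time, we arrive at
\begin{equation}\label{eq:lead}
\tilde\pi_k(\varphi)=-\pi(\theta_T\cdot\nabla\varphi)
+\int_0^T\bpi\Big(\Upsilon_t\,Lu_t-((a_t\cdot\nabla)a_t)\cdot\nabla_vu_t\Big)dt+\cO(\delta^{25/12}),
\end{equation}
where
\[
\Upsilon_t=\frac{L^*(\theta_t\cdot\nabla_v\bpi)}{\bpi}
=\big(v^{T}(\nabla\theta_t)v-\operatorname{div}\theta_t\big)+\big(\operatorname{div}\theta_t-\theta_t\cdot\nabla f\big)+\gamma\,\theta_t\cdot v .
\]
The three summands are orthogonal in $L^2(\bpi)$. Integration by parts gives
\[
\bpi(\Upsilon_t^2)=\pi\big(3|\nabla\theta_t|_{\mathrm{HS}}^2+\theta_t^{T}(\nabla^2f)\theta_t+\gamma^2|\theta_t|^2\big)
\le4\delta^4\big(3M_0^2d+(M_0+\gamma^2)\bar g^2\big).
\]
Also $\|\theta_T\|_{L^2(\pi)}\le2\delta^2\bar g$ and $\|(a_t\cdot\nabla)a_t\|_{L^2(\pi)}\le4\delta^2M_0\bar g$.

We now use \citet[Theorem 1]{CLW}. For a smooth potential with quadratic growth and $\|\nabla^2f\|\le M_0$, it gives
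\[
\|P_\tau\psi\|_{L^2(\bpi)}\le C_2e^{-\lambda\tau}\|\psi\|_{L^2(\bpi)}\qquad\text{whenever }\bpi(\psi)=0,
\]
with $C_2$ and $\lambda>0$ depending only on $\gamma,M_0,C_P$. Hence $\int_0^T\|Lu_t\|_{L^2(\bpi)}dt\le C_2/\lambda$. Next, the energy identity gives
\[
2\gamma\int_\tau^\infty\|\nabla_vP_r\varphi\|_{L^2(\bpi)}^2dr=\|P_\tau\varphi\|_{L^2(\bpi)}^2\le C_2^2C_Pe^{-2\lambda\tau}.
\]
Applying the Cauchy--Schwarz inequality on intervals of length $1/\lambda$,
\[
\int_0^T\|\nabla_vu_t\|_{L^2(\bpi)}dt\le2C_2\sqrt{C_P/(\gamma\lambda)} .
\]
The explicit terms in \eqref{eq:lead} are therefore at most $C_0\delta^2(\sqrt d+\bar g)/2$ in absolute value, for a suitable $C_0(\gamma,M_0,C_P)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bnn}]
Extend each $f_i$ to $\R^d$ by even reflection in the faces of $\Omega$. This gives a function on the torus of twice the side length. Consider the map that folds the torus onto $\Omega$ and reverses the velocities of the reflected coordinates. Both $\mathcal U$ and the kicks commute in law with the reflections. So this map sends SMS-UBU on the torus to SMS-UBU with elastic bounces. It is $1$-Lipschitz in position and sends the torus target to $\pi$. Since $[g_\omega]_{1/2}\le[\nabla f_0]_{1/2}+N_D\max_i[\nabla f_i]_{1/2}$, it suffices to show that each $[\nabla f_i]_{1/2}$ is finite.

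Let $\phi_1,\dots,\phi_n$ be the distinct analytic pieces of $f_i$, and let $\Theta=\prod_{j<l}(\phi_j-\phi_l)$, which is not identically zero. By continuity, $f_i$ equals a single $\phi_j$ on each component of $\Omega\setminus\{\Theta=0\}$. The number of components of $\{\Theta=0\}$ on a segment in $\Omega$ is bounded uniformly over segments. This is the uniform finiteness property of bounded subanalytic families \citep{vdD}. In particular $f_i$ is Lipschitz, which gives \eqref{eq:growth}.

Call a point bad if it lies on a reflected copy of $\{\Theta=0\}$ or of a face. In a ball of radius $2$, almost every line parallel to $y$ has boundedly many bad points. Within a ball of radius $r\ge|y|$, the points $x'$ for which $[x',x'+y]$ contains a bad point therefore have volume $\cO(r^{d-1}|y|)$. There $\Delta_y\nabla f_i$ is bounded, and elsewhere it is $\cO(|y|)$. This gives \eqref{eq:morrey} with $s=\frac12$.
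\end{proof}

\section{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Lambda\ge1$ and $\kappa=\Lambda/h$, and fix the signs in $g_j=x+\epsilon_jA\sin\kappa x$. In this proof, constants depend only on $\gamma$. Write $z_j=(y_j,v_j)$ for the state $Z_{t_j}$ just before kick $j$, and let $e_1=(1,0)$.

\textbf{The Gaussian chain.} For $A=0$, $z_{j+1}$ is $\Phi z_j$ plus independent Gaussian noise, where
\[
\Phi=I+h\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}+\cO(h^2),\qquad\|\Phi^n\|\lesssim e^{-cnh}.
\]
By Proposition \ref{prop:mix}, we may start from the stationary law of the scheme with $A=0$. Let $\|\cdot\|_\circ$ denote standard deviation under this stationary Gaussian process.

The matrix $\operatorname{Cov}(z_n\mid z_0)$ increases with $n$. At $n=\lceil\tau/h\rceil$ it converges, as $h\to0$, to the positive definite covariance of the diffusion at time $\tau$. So it is at least $c(\tau)I$ for $nh\ge\tau$, and the stationary covariance is comparable to $I$. For small $\tau=nh$, the first row of $\Phi^n$ is $(1,\tau)+\cO(\tau^2)$. These facts give $c_1>0$ with
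\begin{equation}\label{eq:sep}
\|y_j-y_l\|_\circ\ge c_1\min(h|j-l|,1),\qquad\|y_j+y_l\|_\circ\ge c_1 .
\end{equation}

Let $U$ be $\zeta\cdot z_n$ with $\zeta\in\R^2$, or the position at time $nh$. For $j<n$, the Gaussian chain has $U=\zeta_j\cdot z_j+N_j$, with $N_j$ a centred Gaussian independent of $z_j$. Let $\eta_j$ be the velocity component of $\zeta_j$, and let $D_j=\E e^{iN_j}$. Switching on the perturbation one kick at a time gives
\begin{equation}\label{eq:tele}
\E e^{iU}-e^{-\|U\|_\circ^2/2}=\sum_{j<n}D_j\,\E\Big[e^{i\zeta_j\cdot z_j}\big(e^{-ihA\epsilon_j\eta_j\sin\kappa y_j}-1\big)\Big],
\end{equation}
where $\E$ refers to the perturbed chain.

\textbf{Characteristic functions.} Let $U=\zeta\cdot z_n$. On $[t_l,t_{l+1}]$, the coefficient of $dW_t$ in $U$ is an affine function of $e^{\gamma t}$ with value $\sqrt{2\gamma}\,\eta_l$ at $t_l$. Its square therefore has integral $\gtrsim h\eta_l^2$, and $D_j\le\exp(-c\sum_{l=j}^{n-1}h\eta_l^2)$. It follows that
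\begin{equation}\label{eq:sums}
\sum_jh\eta_j^2D_j\lesssim1,\qquad\sum_jh|\eta_j|D_j^{1/2}\lesssim1 .
\end{equation}
The first sum is at most $\int_0^\infty e^{-cr}dr$. In the second, use the Cauchy--Schwarz inequality for $(n-j)h\le1$. For the other $j$, use $|\eta_j|\lesssim e^{-c(n-j)h}|\zeta|$ and $D_j\le e^{-c|\zeta|^2}$.

Fix a sign and put $d_j=\|U\pm\kappa y_j\|_\circ$. We claim that
\begin{equation}\label{eq:visits}
\sum_j|\eta_j|e^{-3d_j^2/8}\lesssim1 .
\end{equation}
We have $d_j^2\ge c\eta_j^2+2\log(1/D_j)$, so $|\eta_j|e^{-d_j^2/4}\lesssim\min(1,|\eta_j|D_j^{1/2})$. By \eqref{eq:sums}, the indices with $d_j\ge c_1\kappa/3$ contribute $\lesssim h^{-1}e^{-c\kappa^2}\lesssim1$. By \eqref{eq:sep}, any two of the other indices satisfy $d_j+d_l\ge c_1\Lambda|j-l|$. Choosing $l$ to minimize $d_l$ gives $d_j\ge c_1|j-l|/2$, which proves \eqref{eq:visits}.

Let $\chi_n$ be the characteristic function of the perturbed $z_n$, let $\chi_\circ$ be the Gaussian one, and put $\mathsf D=\sup_{n,\zeta}|\chi_n(\zeta)-\chi_\circ(\zeta)|$. The Fourier coefficients of $\vartheta\mapsto e^{-ir\sin\vartheta}-1$ have $\ell^1$ norm $\lesssim|r|$, since this function and its derivative are bounded by $|r|$. By \eqref{eq:sums}, replacing each expectation on the right of \eqref{eq:tele} by the Gaussian one thus costs $\cO(A\mathsf D)$. Now use $e^{-ir\sin\vartheta}-1=-ir\sin\vartheta+\cO(r^2)$ with \eqref{eq:sums} and \eqref{eq:visits}. This gives
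\[
|\chi_n(\zeta)-\chi_\circ(\zeta)|\lesssim A\mathsf D+hA^2+hAe^{-d_*^2/8},
\]
where $d_*$ is the least $d_j$ over $j<n$ and both signs. For $A_0$ small it follows that $\mathsf D\lesssim hA$.

If $\zeta=\pm\kappa e_1+\cO(1)$, then $d_*\ge c_1\Lambda-C$ by \eqref{eq:sep}, and $\chi_\circ(\zeta)\lesssim h^2\le hA^2$. For such $\zeta$,
\begin{equation}\label{eq:high}
|\chi_n(\zeta)|\lesssim hA\big(A+e^{-c\Lambda^2}\big).
\end{equation}

\textbf{The bias.} Let $U$ be the position at time $nh\ge1$. Then $|\zeta_j|\lesssim e^{-c(n-j)h}$. Also $\sum_jh\eta_j^2\gtrsim1$, since $\eta_j\asymp(n-j)h$ while $(n-j)h$ is small. In \eqref{eq:tele}, expand
\[
e^{-ir\sin\vartheta}-1=-ir\sin\vartheta-\tfrac14r^2+\tfrac14r^2\cos2\vartheta+\cO(|r|^3).
\]
For the first term use \eqref{eq:high}. For the second use $D_j\chi_j(\zeta_j)=e^{-\|U\|_\circ^2/2}+\cO(hA)$. For the third use $|\chi_j(\zeta_j\pm2\kappa e_1)|\lesssim hA$. We obtain
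\[
\E e^{iU}=e^{-\|U\|_\circ^2/2}\Big(1-\frac{hA^2}4\sum_jh\eta_j^2\Big)+\cO\Big(hA^2\big(A+e^{-c\Lambda^2}\big)\Big).
\]
Theorem \ref{thm:main}, applied with $A=0$, gives $\|U\|_\circ=1+\cO(h^2)$. For $\Lambda$ large and $A_0$ small, we conclude that
\[
\E\cos U\le\pi(\cos)-c\,hA^2+Ch^2 .
\]
This holds for every choice of signs, and hence after averaging over them. Since the cosine is $1$-Lipschitz, the theorem follows.
\end{proof}

\end{document}
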